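# The Exact Second-Order Prediction Error in Functional Linear Mixed Models

Claude

*Autonomous unpublished manuscript*

**Abstract** Subject-specific curves are usually predicted by inserting estimated mean and covariance functions into the best linear predictor. Existing second-order formulas for the resulting mean square error (MSE) treat a fixed spline basis as exact. We remove this assumption. The fixed and random coefficient functions have $\alpha$ square-integrable derivatives, the covariance may have any rank, and each of $n$ subjects is measured a bounded number of times. We determine the second-order term of the integrated MSE exactly. It is $\mathcal C(\theta)n^{-2\alpha/(2\alpha+1)}$, where $\mathcal C(\theta)$ is an explicit integral over time and frequency. One empirical best linear predictor attains this term, and no predictor improves on it uniformly over any neighbourhood of any parameter value. We also give a second-order unbiased estimator of the MSE.

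**keywords** Empirical best linear predictor; Functional mixed models; Karhunen–Loève expansion; Local asymptotic minimaxity; Mean square error; Pinsker constant.

## 1 Introduction

Functional mixed models describe a sample of curves through smooth fixed effects and smooth subject-specific deviations (Guo, 2002; Chen and Wang, 2011). The MSE for predicting one subject's curve has two parts. The first would remain if the model were known. The second is the cost of estimating the model.

With finitely many parameters, the second part has order $1/n$ and is given by the trace formulas of Kackar and Harville (1984), Prasad and Rao (1990) and Das, Jiang and Rao (2004). Maiti, Safikhani and Zhong (2018) brought this approach to functional mixed models. Their Theorem 3 expands the MSE of a penalized spline predictor with remainder $o(1/n)$. It takes the fixed and random functions to lie in a spline space of fixed dimension. The authors estimate the MSE by substitution and note that this may add bias.

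Without a fixed basis, the published results that we know concern consistency and rates. Yao, Müller and Wang (2005) proved consistency of plug-in predictors, and Gajardo, Dai and Müller (2021) obtained rates for estimated predictive distributions. For covariance estimation with Sobolev paths and boundedly many visits, Cai and Yuan (2010) obtained the rate $(\log n/n)^{2\alpha/(2\alpha+1)}$. Gupta and Sriperumbudur (2026) and Yan and Yao (2026) give recent minimax theory for covariances and principal components. Horiguchi, Ma and Szabó (2023) find rates for the total prediction risk in a white noise model with a fixed eigenbasis. None of these works identifies the second-order term of the MSE.

In this paper we find that term, including its constant, and prove that it cannot be reduced. We assume no spline representation, no bound on the rank, no eigenvalue gaps and no lower bound on the eigenvalues. The argument builds on the theorem of Pinsker (1980) and its extensions to regression by Nussbaum (1985), Golubev and Nussbaum (1990) and Efromovich and Pinsker (1996). It also uses the duality between linear minimax and linear Bayes rules (Pilz, 1986) and the van Trees method (Gill and Levit, 1995). The additional difficulty is that the unknown covariance has two arguments and ranges over a set that is not an ellipsoid. We show that positive semidefiniteness confines the relevant part of it to an ellipsoid, and that the remainder costs nothing at second order.

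Section 2 contains the model and the theorems. Section 3 evaluates the constant in an example, and Section 4 discusses the scope of the results. All proofs are in the Appendix.

## 2 Models and Estimation

We observe
$$
Y_{ij}=X_{ij}^T\beta(t_{ij})+Z_{ij}^T\nu_i(t_{ij})+e_{ij},\qquad i=1,\dots,n,\quad j=1,\dots,m_i .
$$
Here $\beta$ maps $[0,1]$ to $\mathbb R^p$. The $\nu_i$ are independent centred Gaussian processes in $\mathbb R^q$ with covariance $\gamma(s,t)=E\nu(s)\nu(t)^T$. The errors are independent $N(0,\sigma^2)$ variables, independent of the $\nu_i$. The parameter is $\theta=(\beta,\gamma,\sigma^2)$.

The designs $D_i=(m_i;\,(t_{ij},X_{ij},Z_{ij})_{j\le m_i})$ are independent and identically distributed with a known law, and are independent of the $\nu_i$ and $e_{ij}$. Dropping the subject index, we assume the following for some $\kappa\ge2$.

**(D1)** $2\le m\le\kappa$ and $|X_j|,|Z_j|\le\kappa$. Given $m$, the visits are exchangeable.

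**(D2)** The pair $(t_1,t_2)$ has a density $\varpi_2\le\kappa$, with marginal $\varpi$. The matrices
$$
W_1(t)=\varpi(t)E(X_1X_1^T\mid t_1=t),\qquad W_2(s,t)=\varpi_2(s,t)E(Z_1Z_1^T\otimes Z_2Z_2^T\mid t_1=s,t_2=t)
$$
have eigenvalues at least $1/\kappa$.

**(D3)** The measure $\varpi(t)\,\mathrm{Law}(D\mid t_1=t)$ is weakly continuous in $t\in[0,1]$.

These conditions allow unequal numbers of visits, dependent visit times and subject-level covariates in $X$.

Fix an integer $\alpha\ge1$; the usual roughness penalty corresponds to $\alpha=2$. Write $\|\cdot\|$ for $L^2$ norms and $\|f\|_\alpha^2=\|f\|^2+\|f^{(\alpha)}\|^2$. For a given $Q>0$, define
$$
\mathcal R(\theta)=\|\beta\|_\alpha^2+E\|\nu\|_\alpha^2,\qquad \Theta=\{\theta:\mathcal R(\theta)\le Q,\ \kappa^{-1}\le\sigma^2\le\kappa\},\qquad r=\frac{2\alpha}{2\alpha+1}.
$$
Let $\|\theta-\theta'\|_\infty$ be the largest of the three uniform distances between components, and let $\Theta_\delta(\theta_0)=\{\theta\in\Theta:\|\theta-\theta_0\|_\infty\le\delta\}$.

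### 2.1 Estimation of the fixed and random effects

The target is $A(t)=l_0^T\beta(t)+d_0^T\nu_1(t)$ for given vectors $l_0$ and $d_0$. Let $\mu$ and $\Sigma$ be the mean and covariance of the first subject's response vector $Y$, given its design. Put
$$
u=\Sigma^{-1}(Y-\mu),\qquad k_j(t)=Z_j^T\gamma(t_j,t)d_0 .
$$
When $\theta$ is known, the best predictor is
$$
\tilde A_\theta(t)=l_0^T\beta(t)+k(t)^Tu .
$$
Our predictor is $\tilde A_{\hat\theta}$, where $\hat\theta\in\Theta$ is computed from the other subjects.

To construct $\hat\theta$, we split each argument of $\gamma$ into low and high frequencies. The block that is high in both arguments is estimated separately. The remaining blocks, together with $\beta$ and $\sigma^2$, are estimated by a linear filter applied to the Gaussian score at a preliminary value $\theta_0$. The result is then projected into $\Theta$. The proofs of Theorems 1 and 3 give the details.

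### 2.2 Prediction and prediction mean square error

For any predictor $\hat A$ based on all the data, let $\mathrm{MSE}_\theta(\hat A)=E_\theta\|\hat A-A\|^2$ and $g_1(\theta)=\mathrm{MSE}_\theta(\tilde A_\theta)$. Since $\tilde A_\theta$ is the conditional mean of $A$,
$$
\mathrm{MSE}_\theta(\hat A)=g_1(\theta)+\mathcal E_\theta(\hat A),\qquad \mathcal E_\theta(\hat A)=E_\theta\|\hat A-\tilde A_\theta\|^2 .
$$

To describe $\mathcal E_\theta$, write the Karhunen–Loève expansion as $\nu=\sum_l\xi_lf_l$, with independent standard normal $\xi_l$ and nonzero orthogonal $f_l$. Let $\eta=(\eta_0,\eta_1,\dots)$ be square summable, with $\eta_0\in\mathbb R^p$ and $\eta_l\in\mathbb R^q$. We regard $\eta$ as a change in the value of $(\beta,f_1,f_2,\dots)$ at a single time. Put
$$
c_\eta(s)=\sum_{l\ge1}\eta_lf_l(s)^T,\qquad y_j=Z_1^Tc_\eta(t_j)Z_j ,
$$
and let $\mathbf e_1$ be the first unit vector. Define
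$$
\begin{aligned}
U(\eta)&=u_1(X_1^T\eta_0+y^Tu)-(\Sigma^{-1}y)_1,\\
\dot A_1(\eta)(s)&=u_1Z_1^Tc_\eta(s)d_0-k(s)^T\Sigma^{-1}\{\mathbf e_1(X_1^T\eta_0+y^Tu)+u_1y\},\\
\dot A_0(\eta)&=l_0^T\eta_0+\textstyle\sum_ju_j\,d_0^Tc_\eta(t_j)Z_j .
\end{aligned}
$$
The first two expressions are the score and the derivative of $\tilde A_\theta$ when the change is made at the first visit. The third is the derivative of $\tilde A_\theta$ when the change is made at the time of prediction. The local information and local loss are the quadratic forms
$$
\mathsf i_t(\eta)=\varpi(t)E\{mU(\eta)^2\mid t_1=t\},\qquad
\mathsf a_t(\eta)=E\dot A_0(\eta)^2+\varpi(t)E\{m\|\dot A_1(\eta)\|^2\mid t_1=t\}.
$$
We identify quadratic forms with operators.

For a positive semidefinite $S$ of finite rank, let $V(S,\mathsf i)=S^{1/2}(I+S^{1/2}\mathsf iS^{1/2})^{-1}S^{1/2}$. This is the posterior covariance for Gaussian prior covariance $S$ and information $\mathsf i$. Set
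$$
\psi(\mathsf a,\mathsf i;s)=\sup_S\big[\operatorname{tr}\{\mathsf aV(S,\mathsf i)\}-s\operatorname{tr}S\big],\qquad
\Phi(\theta)=\int_0^1\!\!\int_0^\infty\psi(\mathsf a_t,\mathsf i_t;\omega^{2\alpha})\,d\omega\,dt ,
$$
and
$$
\mathcal C(\theta)=(2\alpha+1)\{Q-\mathcal R(\theta)\}^{1/(2\alpha+1)}\Big\{\frac{\Phi(\theta)}{2\alpha\pi}\Big\}^{r}. \tag{1}
$$
In finite dimension with $\mathsf i$ invertible, $\psi(\mathsf a,\mathsf i;0)=\operatorname{tr}(\mathsf a\,\mathsf i^{-1})$, which is the form of the Kackar–Harville correction. Thus $\Phi$ accumulates a penalized version of that correction over time and frequency. It is always finite. It is positive if $l_0\neq0$, and also if $d_0\ne0$ and $\gamma\ne0$ (Lemma 1).

**Theorem 1.** *For every $\theta_0\in\Theta$ and $\varepsilon>0$ there are $\delta\in(0,\varepsilon)$ and an estimator $\hat\theta\in\Theta$, computed from subjects $2,\dots,n$, such that*
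$$
\limsup_{n\to\infty}\ \sup_{\theta\in\Theta_\delta(\theta_0)}n^r\mathcal E_\theta(\tilde A_{\hat\theta})\le\mathcal C(\theta_0)+\varepsilon .
$$

The matching lower bound covers all predictors, including nonlinear ones and those that use the first subject to estimate $\theta$.

**Theorem 2.** *For every $\theta_0\in\Theta$ and $\delta>0$,*
$$
\liminf_{n\to\infty}\ \inf_{\hat A}\ \sup_{\theta\in\Theta_\delta(\theta_0)}n^r\mathcal E_\theta(\hat A)\ge\mathcal C(\theta_0).
$$

The estimator in Theorem 1 depends on $\theta_0$. Our main result removes this dependence.

**Theorem 3.** *There is a single estimator $\hat\theta\in\Theta$, computed from subjects $2,\dots,n-\lfloor n/\log n\rfloor$, whose predictor $\hat A=\tilde A_{\hat\theta}$ has the following properties.*

*(a) For every $\theta_0\in\Theta$,*
$$
\lim_{\delta\downarrow0}\ \limsup_{n\to\infty}\ \sup_{\theta\in\Theta_\delta(\theta_0)}n^r\{\mathrm{MSE}_\theta(\hat A)-g_1(\theta)\}=\mathcal C(\theta_0),
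$$
*and no sequence of predictors gives a smaller value.*

*(b) The function $\mathcal C$ attains its maximum on $\Theta$, and*
$$
\sup_{\theta\in\Theta}\{\mathrm{MSE}_\theta(\hat A)-g_1(\theta)\}=n^{-r}\max_\Theta\mathcal C+o(n^{-r}).
$$
*The infimum of the left side over all predictors has the same expansion.*

In particular, $g_1(\theta)\le\mathrm{MSE}_\theta(\hat A)\le g_1(\theta)+\{\mathcal C(\theta)+o(1)\}n^{-r}$ at every $\theta$. Whenever $\mathcal C(\theta_0)>0$, no predictor has MSE equal to $g_1+O(1/n)$ uniformly near $\theta_0$. This is so even if $\theta_0$ is itself a spline model.

The subjects left unused in Theorem 3 suffice to estimate the MSE with a bias much smaller than the second-order term.

**Theorem 4.** *For the predictor of Theorem 3 there is a statistic $\widehat M$ such that, uniformly over $\Theta$,*
$$
E_\theta\widehat M-\mathrm{MSE}_\theta(\hat A)=O(n^{-\alpha}),\qquad E_\theta\{\widehat M-\mathrm{MSE}_\theta(\hat A)\}^2=O(n^{-1/2}\log n).
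$$

### 2.3 Choice of smoothing parameters

The amount of smoothing is governed by a multiplier $\lambda n^{-r}$ on $\int|f^{(\alpha)}|^2$. The proof of Theorem 1 bounds the normalized excess error, up to an arbitrarily small amount, by the expression in brackets in
$$
\mathcal C(\theta)=\inf_{\lambda>0}\Big[\lambda\{Q-\mathcal R(\theta)\}+\lambda^{-1/(2\alpha)}\Phi(\theta)/\pi\Big]. \tag{2}
$$
Differentiation shows that (1) and (2) agree. When $\mathcal C(\theta)>0$, the best multiplier is $\lambda=[\Phi(\theta)/(2\alpha\pi\{Q-\mathcal R(\theta)\})]^r$.

## 3 Numerical Illustration

Take $X=Z=l_0=d_0=1$ and a fixed number $m$ of independent uniform visit times. Consider the random intercept model with $\gamma\equiv v>0$ and $\sigma^2=1$. Put $w=v/(1+mv)$, so that $\Sigma^{-1}=I-w\mathbf 1\mathbf 1^T$ and $g_1=w$.

Both local forms are diagonal in $(\eta_0,\eta_1)$ and constant in $t$. Their diagonal entries are
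$$
\begin{aligned}
a_0&=1+mw^2, & a_1&=mw\{2-(m+3)w+4mw^2\},\\
i_0&=m(1-w), & i_1&=mw(m+1-2mw).
\end{aligned}
$$
For scalars, $\psi(a,i;s)=(\sqrt a-\sqrt s)_+^2/i$. Moreover, $\psi$ is additive over diagonal blocks, by the conditioning argument in Lemma 3. With $Q'=Q-\|\beta\|_\alpha^2-v$, we obtain
$$
\mathcal C=\{(2\alpha+1)Q'\}^{1/(2\alpha+1)}\left\{\frac{\alpha}{\pi(\alpha+1)}\left(\frac{a_0^{1+1/(2\alpha)}}{i_0}+\frac{a_1^{1+1/(2\alpha)}}{i_1}\right)\right\}^{r}.
$$

For $\alpha=2$, $m=2$ and $v=1$, we have $(a_0,i_0,a_1,i_1)=(11/9,\,4/3,\,22/27,\,10/9)$. The second-order term is then about $0.599\,Q'^{1/5}n^{-4/5}$. The summand due to the mean alone would give $0.388\,Q'^{1/5}n^{-4/5}$.

## 4 Discussion

Theorem 3 supplies the second-order term once the spline space of Maiti, Safikhani and Zhong (2018) is no longer assumed exact, and shows that this term is optimal. Theorem 4 addresses the estimation bias raised in their discussion.

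Our results differ from theirs in several ways. They analyse a particular penalized predictor at one time point, conditionally on the design. We construct an optimal predictor, integrate over time and average over the design. Our construction uses $\alpha$, $Q$, $\kappa$ and the design law, although Theorem 2 remains valid when these are unknown. It also involves a search over a finite net, and we make no claim about computing time.

## Appendix: Proofs

Constants in $\lesssim$ and $\asymp$, and the constant $C$, depend only on $\alpha,Q,\kappa,p,q,l_0,d_0$.

### A.1 Preliminaries

**Bases.** On an interval of length $1/M$, the form $\int(f^{(\alpha)})^2$ has an orthonormal eigenbasis in $L^2$. This holds with no boundary conditions, which gives the *free* basis (Demmler and Reinsch, 1975). It also holds when $f,\dots,f^{(\alpha-1)}$ vanish at both ends, which gives the *clamped* basis. In both cases the eigenvalues are $\omega_k^{2\alpha}$ with $\omega_k=M\{\pi k+O(1)\}$. Indeed, both form domains differ from the periodic one by finitely many dimensions, so the min–max principle applies.

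Write $\phi_{bk}$ for either basis on the $b$th of $M$ equal subintervals, extended by zero. Write $\phi_k$ for the free basis on $[0,1]$, and $\Pi_J$ for the coordinatewise projection onto its first $J$ members. This projection is also orthogonal for $\|\cdot\|_\alpha$.

We use the following inequalities. The first follows from the eigenvalues, and the others are standard Gagliardo–Nirenberg inequalities (Nirenberg, 1959):
$$
\|f-\Pi_Jf\|\lesssim J^{-\alpha}\|f\|_\alpha,\qquad
\|f\|_\infty\lesssim\|f\|^{1-1/(2\alpha)}\|f\|_\alpha^{1/(2\alpha)},\qquad
\|fg\|_\alpha\lesssim\|f\|_\infty\|g\|_\alpha+\|f\|_\alpha\|g\|_\infty . \tag{3}
$$

Suppose that $E\|\nu\|_\alpha^2\lesssim1$ and $\Pi_J\nu=0$, where $J\ge0$. Then the covariance eigenvalues of $\nu$ satisfy
$$
\lambda_k\lesssim k^{-1}(J+k)^{-2\alpha}. \tag{4}
$$
To see this, take $j=\lfloor k/(2q)\rfloor$ and note that $k\lambda_k/2\le\sum_{l>qj}\lambda_l\le E\|\nu-\Pi_{J+j}\nu\|^2$.

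The sets $\Theta$ and $\Theta_\delta(\theta_0)$ are convex. They are compact for $\|\cdot\|_\infty$, by the Arzelà–Ascoli theorem and the lower semicontinuity of $\mathcal R$.

**Linear coordinates.** Let $\mathcal H$ consist of the triples $\Delta=(b,c,w)$. Here $b$ and the symmetric kernel $c(s,t)=c(t,s)^T$ are square integrable, and $w$ is a square-integrable function of a visit $x_1=(t_1,X_1,Z_1)$. Put
$$
\|\Delta\|_{\mathcal H}^2=\|b\|^2+\|c\|^2+Ew(x_1)^2 .
$$
We identify $\theta$ with $(\beta,\gamma,Z^T\gamma(t,t)Z+\sigma^2)$. A triple $\Delta$ changes $\mu$, $\Sigma$ and $k$ by
$$
\dot\mu_j=X_j^Tb(t_j),\qquad \dot\Sigma_{jk}=Z_j^Tc(t_j,t_k)Z_k\ \ (j\ne k),\qquad \dot\Sigma_{jj}=w(x_j),\qquad \dot k_j(t)=Z_j^Tc(t_j,t)d_0 .
$$
The derivative of the best predictor is
$$
\mathsf D_\theta\Delta(t)=l_0^Tb(t)+\dot k(t)^Tu-k(t)^T\Sigma^{-1}(\dot\mu+\dot\Sigma u).
$$

Fix $\theta_0$, with corresponding moments $\mu_0$ and $\Sigma_0$. Define
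$$
\mathcal I(\Delta)=E\big[\dot\mu^T\Sigma_0^{-1}\dot\mu+\tfrac12\operatorname{tr}\{(\Sigma_0^{-1}\dot\Sigma)^2\}\big],\qquad \mathcal A(\Delta)=E_{\theta_0}\|\mathsf D_{\theta_0}\Delta\|^2 .
$$
The eigenvalues of $\Sigma$ are bounded above and below on $\Theta$. Hence (D1) and (D2) give
$$
\mathcal A(\Delta)\lesssim\|\Delta\|_{\mathcal H}^2\asymp\mathcal I(\Delta). \tag{5}
$$
The expression for $\mathsf D_\theta\Delta$ is linear in $(b,\dot k,\dot\mu,\dot\Sigma)$ and affine in $Y$. Its coefficients, and the first two conditional moments of $Y$, are bounded and Lipschitz in $\theta$ for $\|\cdot\|_\infty$. Integrating along the segment from $\theta$ to $\theta'$ therefore gives, for $\theta,\theta'\in\Theta_\delta(\theta_0)$ and $\delta\le1$,
$$
E_\theta\|\tilde A_{\theta'}-\tilde A_\theta\|^2\le\mathcal A(\theta'-\theta)+C\delta\|\theta'-\theta\|_{\mathcal H}^2 . \tag{6}
$$

**General loadings.** Let $G=(g_l)$ satisfy $\sum_l\|g_l\|_\alpha^2\lesssim1$. Define $\mathsf a_t^G$, $\mathsf i_t^G$ and $\Phi_G$ by using $g_l$ in place of $f_l$ in $c_\eta$, with everything else evaluated at $\theta_0$. For $h=(h_0,h_1,\dots)$, put
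$$
T_Gh=\Big(h_0,\ \sum_l\{h_l(s)g_l(t)^T+g_l(s)h_l(t)^T\},\ 2\sum_l Z^Th_l(t)\,Z^Tg_l(t)\Big)\in\mathcal H .
$$
Then $\|T_Gh\|_{\mathcal H}\lesssim\|h\|$.

The number $\Phi_G$ depends on $G$ only through the kernel $\sum_lg_l(s)g_l(t)^T$. Indeed, two sequences with the same kernel differ by a partial isometry, and coordinates on which both forms vanish do not affect $\psi$.

**Lemma 1.**

*(i) We have $\mathsf a_t^G\lesssim\mathsf i_t^G$ and $\psi(\mathsf a_t^G,\mathsf i_t^G;s)\lesssim s^{-1/(2\alpha+1)}1\{s\le C\}$. If $G$ is finite and linearly independent, then $\mathsf i_t^G$ is positive definite, uniformly in $t$.*

*(ii) For $s>0$, $\psi(\mathsf a,\mathsf i;s)$ is continuous in operator norm on any set of pairs where $\psi(\mathsf a,\mathsf i;s/2)$ is bounded. Consequently, if $\sup_t\sum_l|g_l(t)-f_l(t)|^2\to0$ and $\sum_l\|g_l\|_\alpha^2$ stays bounded, then $\Phi_G\to\Phi(\theta_0)$.*

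*(iii) $\Phi$ is finite, and is positive in the cases stated after (1).*

**Proof.** (i) Given the design, $EU(\eta)^2\asymp(X_1^T\eta_0)^2+|y|^2$. By (D2) and the formulas for $\dot A_0$ and $\dot A_1$,
$$
\mathsf a_t^G(\eta)\lesssim|\eta_0|^2+\|c_\eta\|^2+\varpi(t)E(y_1^2\mid t_1=t)\asymp\mathsf i_t^G(\eta).
$$
This holds for almost every $t$, and hence for every $t$ by (D3). It proves the first and last assertions.

The first and third terms in the middle expression are bounded forms of bounded rank. By (4), the second has eigenvalues $O(k^{-2\alpha-1})$. Thus the number $N(s)$ of eigenvalues of $\mathsf a=\mathsf a_t^G$ exceeding $s$ is $\lesssim s^{-1/(2\alpha+1)}1\{s\le C\}$.

Split $\mathsf a=\mathsf a'+\mathsf a''$ spectrally, with $\operatorname{rank}\mathsf a'=N(s)$ and $\mathsf a''\preceq sI$. Since $V\preceq S$, we have $\operatorname{tr}(\mathsf a''V)\le s\operatorname{tr}S$. Since $\|V^{1/2}\mathsf iV^{1/2}\|_{\rm op}\le1$ and $\mathsf a'\lesssim\mathsf i$, we have $\operatorname{tr}(\mathsf a'V)\lesssim N(s)$. Hence $\psi\lesssim N(s)$.

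(ii) If $S$ gives a nonnegative value in the definition of $\psi(\mathsf a,\mathsf i;s)$, then $\operatorname{tr}S\le2\psi(\mathsf a,\mathsf i;s/2)/s$. On a set of bounded trace, the objective is uniformly continuous in $(\mathsf a,\mathsf i)$, because
$$
V(S,\mathsf i)-V(S,\mathsf i')=V(S,\mathsf i)(\mathsf i'-\mathsf i)V(S,\mathsf i').
$$
Uniform convergence of the loadings gives convergence of both forms in operator norm. By (i), the integrand in $\Phi_G$ is at most $C\omega^{-r}1\{\omega\le C\}$, so dominated convergence applies.

(iii) Finiteness follows from the same bound. We have $\psi(\mathsf a,\mathsf i;s)>0$ when $s<\|\mathsf a\|_{\rm op}$. In the stated cases $\mathsf a_t(\eta)\ge E\dot A_0(\eta)^2>0$, on taking $\eta_0=l_0$ or $\eta_1=d_0$, respectively, as the only nonzero coordinate. ∎

**Lemma 2.** *Let $G$ be finite and $\varepsilon_1>0$. Let $\mathsf a_b$ and $\mathsf i_b$ be the values of $\mathsf a_t^G$ and $\mathsf i_t^G$ at the midpoint of the $b$th interval. For every sufficiently large $M$ there is $k_0\ge\alpha$ such that, for either local basis and every $h=\sum_b\sum_{k>k_0}h_{bk}\phi_{bk}$,*
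$$
\Big|\mathcal A(T_Gh)-\sum_{b,k}\mathsf a_b(h_{bk})\Big|+\Big|\mathcal I(T_Gh)-\sum_{b,k}\mathsf i_b(h_{bk})\Big|\le\varepsilon_1\|h\|^2 .
$$

**Proof.** The score in direction $T_Gh$ is a sum over visits. Its $j$th term is $U(h(t_j))$, with visit $j$ in the role of visit 1. Similarly, $\mathsf D_{\theta_0}T_Gh(t)$ is $\dot A_0(h(t))$ plus the sum over visits of the terms $\dot A_1(h(t_j))(t)$.

Square these sums, take expectations and, in the second case, integrate over $t$. By exchangeability, the squared terms give $\int\mathsf i_t^G(h(t))dt$ and $\int\mathsf a_t^G(h(t))dt$.

Each cross term involves $h$ at two different times whose joint density is bounded. The cross terms therefore define integral operators with bounded kernels, and these operators are compact. Their norms on the span of $\{\phi_{bk}:k>k_0\}$ tend to zero as $k_0\to\infty$. Finally, $\mathsf a_t^G$ and $\mathsf i_t^G$ are uniformly continuous in $t$, by (D3). ∎

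The next lemma allows the filter to accommodate unrestricted nuisance directions, at a cost proportional to their number.

**Lemma 3.** *Let $\mathcal T$ be a finite-dimensional space with an inner product $\mathcal I$, a form $0\preceq\mathcal A'\preceq c_*\mathcal I$ and a subspace $\mathcal N$. Let $T$ be a linear map from a finite sum $\bigoplus_j\mathbb R^d$ into $\mathcal T$. Suppose that, for positive semidefinite $\mathsf a_j$ and $\mathsf i_j$,*
$$
\mathcal A'(Th)\le\sum_j\mathsf a_j(h_j),\qquad \mathcal I(Th)\ge\sum_j\mathsf i_j(h_j).
$$
*For any $N>0$ and $s_j>0$, there is an $\mathcal I$-symmetric operator $0\preceq B\preceq I$ with the following property. If $\tau=Th+z$ with $z\in\mathcal N$, and $\epsilon$ is centred with covariance at most $(N\mathcal I)^{-1}$, then*
$$
E\mathcal A'\{B(\tau+\epsilon)-\tau\}\le\frac1N\Big\{\sum_j\psi(\mathsf a_j,\mathsf i_j;s_j)+2c_*\dim\mathcal N\Big\}+\sum_js_j|h_j|^2 .
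$$

**Proof.** Use coordinates in which $N\mathcal I$ is the identity, so that $\|\mathcal A'\|_{\rm op}\le c_*/N$. For a covariance matrix $S$ of $(h,z)$, let $\Gamma$ be the covariance of $Th+z$, and let $S_{jj}$ be that of $h_j$. Define
$$
F(B,S)=\operatorname{tr}\{\mathcal A'(I-B)\Gamma(I-B)\}+\operatorname{tr}(\mathcal A'B^2)-\sum_js_j\operatorname{tr}S_{jj}.
$$
This function is continuous, convex in $B$ and affine in $S$. The set $\{0\preceq B\preceq I\}$ is compact and convex, and the set of $S$ is convex. By the minimax theorem of Sion (1958), $\min_B\sup_SF=\sup_S\min_BF$.

For given $S$, the choice $B=\Gamma(I+\Gamma)^{-1}$ makes the first two terms of $F$ equal to $\operatorname{tr}\{\mathcal A'\Gamma(I+\Gamma)^{-1}\}$. Let $\Gamma'$ be the covariance of $Th$. The form $\Gamma-\Gamma'$ vanishes on $\mathcal N^\perp\times\mathcal N^\perp$, so its rank is at most $2\dim\mathcal N$. Hence $(I+\Gamma')^{-1}-(I+\Gamma)^{-1}$ has at most that rank, and its norm is at most one. Replacing $\Gamma$ by $\Gamma'$ thus changes the trace by at most $2c_*\dim\mathcal N/N$.

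Next, $\operatorname{tr}\{\mathcal A'\Gamma'(I+\Gamma')^{-1}\}$ is the Bayes risk for estimating $Th$ in a Gaussian linear model. It can only increase if we replace the loss by $\bigoplus\mathsf a_j$, replace the information by $N\bigoplus\mathsf i_j$, and condition each $h_j$ on its own block of data only. It is therefore at most $\sum_j\operatorname{tr}\{\mathsf a_jV(S_{jj},N\mathsf i_j)\}$.

Since $V(S/N,N\mathsf i)=V(S,\mathsf i)/N$, we conclude that $\sup_S\min_BF$ is at most the first term of the asserted bound. Take a minimax $B$ and $S=(h,z)(h,z)^T$. ∎

The last lemma shows that the block with two high-frequency arguments has small complexity.

**Lemma 4.** *Let $\mathcal K_J$ be the set of covariance kernels of $(I-\Pi_J)\nu$ as $\theta$ ranges over $\Theta$. For $K'\ge1$, the set $\mathcal K_J$ contains a net of $L^2$ radius $CJ^{-1/4}K'^{-\alpha}$ with at most $\exp(CK')$ elements.*

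**Proof.** For any $j\ge1$ and $K>0$, the set $\{(f_1,\dots,f_j):\sum_l\|f_l\|_\alpha^2\le Q\}$ can be partitioned into at most $\exp(CjK)$ cells of $L^2$ diameter $CK^{-\alpha}$. For $K<1$, one cell suffices. For $K\ge1$, discard frequencies above $K$ and compare volumes. The logarithm of the number of cells is then $\lesssim j\sum_{k\le K}\log\{C(K/k)^\alpha\}\lesssim jK$.

Group the Karhunen–Loève loadings of $(I-\Pi_J)\nu$, in decreasing order of norm, into blocks $F_a=(f_l:2^a\le l<2^{a+1})$ for $a\ge0$. Regard each block as an operator into $L^2$. By (4),
$$
\|F_a\|_{\rm op}\lesssim J^{-1/4}2^{-a(\alpha+1/4)}.
$$
Partition block $a$ using $K=K'2^{-a(1+1/(8\alpha))}$. The logarithms of the numbers of cells sum to $\lesssim K'\sum_a2^{-a/(8\alpha)}\lesssim K'$.

Two kernels that lie in the same cell for every block differ in $L^2$ by at most
$$
\sum_a(\|F_a\|_{\rm op}+\|F_a'\|_{\rm op})\|F_a-F_a'\|_{\rm HS}\lesssim J^{-1/4}K'^{-\alpha}\sum_a2^{-a/8}.
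$$
Choose one member of $\mathcal K_J$ from each occupied combination of cells. ∎

### A.2 Proofs of the theorems

**Proof of Theorem 1.** Choose $\lambda>0$ for which the bracket in (2), evaluated at $\theta_0$, is at most $\mathcal C(\theta_0)+\varepsilon/2$. The other constants will be chosen in the order $J,\varepsilon_1,M,k_0,\delta$, after which $n\to\infty$. Put
$$
K=n^{1/(2\alpha+1)},\qquad \zeta=J^{-1/(8\alpha)},\qquad K'=\lceil\zeta K\rceil,
$$
so that $K/n=K^{-2\alpha}=n^{-r}$. All bounds below are uniform over $\theta\in\Theta_\delta(\theta_0)$.

*Step 1: a pilot for the mean.* By (D2), the statistic
$$
Y_1X_1^TW_1(t_1)^{-1}f(t_1), \tag{7}
$$
formed from the first visit of one subject, has mean $\langle\beta,f\rangle$ and second moment $\lesssim\|f\|^2$. Use $\lceil\delta n\rceil$ of the subjects $2,\dots,n$ to estimate the first $\lceil(\delta n)^{1/(2\alpha+1)}\rceil$ coefficients of $\beta$. Project the resulting series in $L^2$ onto $\{b:\|b-\beta_0\|_\infty\le\delta\}$. This gives $\bar\beta$ with
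$$
\|\bar\beta-\beta\|_\infty\le2\delta,\qquad \delta^2E\|\bar\beta-\beta\|^2\lesssim\delta^2(\delta n)^{-r}\le\delta n^{-r}. \tag{8}
$$

The following steps use the remaining subjects among $2,\dots,n$, conditionally on $\bar\beta$. Their residuals $\bar e_j=Y_j-X_j^T\bar\beta(t_j)$ satisfy $E(\bar e\bar e^T\mid D)=\Sigma+dd^T$, where $d_j=X_j^T(\beta-\bar\beta)(t_j)$. Also $E|d|^4\lesssim\delta^2\|\bar\beta-\beta\|^2$.

*Step 2: the high-frequency block.* Let $H\in\mathcal K_J$ be the covariance kernel of $\nu^H=(I-\Pi_J)\nu$. For a kernel $c$, define
$$
L(c)=\bar e_1\bar e_2\,(Z_1\otimes Z_2)^TW_2(t_1,t_2)^{-1}\operatorname{vec}c(t_1,t_2), \tag{9}
$$
where $\operatorname{vec}$ stacks rows. Let $\bar L$ be the average over subjects. Let $\hat H$ minimize $\|c\|^2-2\bar L(c)$ over the net of Lemma 4, and let $H^\circ$ be a member of the net nearest to $H$.

For $c$ in the span of $\mathcal K_J$, we have $\langle\gamma,c\rangle=\langle H,c\rangle$. Therefore
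$$
EL(c)=\langle H,c\rangle+O(\delta\|\bar\beta-\beta\|\,\|c\|).
$$
Members of $\mathcal K_J$ are uniformly bounded, and the residuals are conditionally Gaussian with bounded means and variances. For $c$ in the net and $k\ge2$, it follows that
$$
E|L(c-H^\circ)|^k\le k!\,C^k\|c-H^\circ\|^2 .
$$
The resulting Bernstein bound on the moment generating function, summed over the net, gives
$$
E\max_c\big\{(\bar L-EL)(c-H^\circ)-\|c-H^\circ\|^2/16\big\}\lesssim K'/n .
$$
By the definition of $\hat H$,
$$
\|\hat H-H\|^2\le\|H^\circ-H\|^2+2\{\bar L(\hat H-H^\circ)-\langle H,\hat H-H^\circ\rangle\}.
$$
Combining these bounds with (8), we obtain for large $n$
$$
E\|\hat H-H\|^2\lesssim J^{-1/2}K'^{-2\alpha}+K'/n+\delta n^{-r}\lesssim(\zeta+\delta)n^{-r}. \tag{10}
$$

*Step 3: an ellipsoid for the mixed block.* Write $\Pi_J\nu(t)=\Psi(t)\xi$, where $\xi\in\mathbb R^{qJ}$ is the vector of basis coefficients. Let
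$$
\Lambda=\operatorname{Cov}_{\theta_0}(\xi)+J^{-2\alpha-2}I .
$$
For small $\delta$, we have $\operatorname{Cov}_\theta(\xi)\preceq\Lambda$.

Let $g_l$ be the columns of $\Psi\Lambda^{1/2}$. They are linearly independent and do not depend on $\theta$. Their kernel is that of the loadings $\Pi_Jf_l$ of $\theta_0$, supplemented by the columns of $J^{-\alpha-1}\Psi$. The squared $\alpha$-norms of these extra columns sum to $O(1/J)$. Hence Lemma 1(ii) gives $\Phi_G\to\Phi(\theta_0)$ as $J\to\infty$.

Let $h_0=(I-\Pi_J)\beta$, and let $h_l(t)$ be the columns of $E_\theta\{\nu^H(t)\xi^T\}\Lambda^{-1/2}$. Then
$$
E_\theta\{\nu^H(s)\,\Pi_J\nu(t)^T\}=\sum_lh_l(s)g_l(t)^T .
$$
Since $\Lambda^{-1/2}\xi$ has covariance at most $I$, Bessel's inequality gives
$$
\|h^{(\alpha)}\|^2\le\|h_0\|_\alpha^2+E_\theta\|\nu^H\|_\alpha^2\le Q-\|\Pi_J\beta\|_\alpha^2-E_\theta\|\Pi_J\nu\|_\alpha^2 .
$$
The right side is continuous in $\theta$. For small $\delta$, therefore,
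$$
\|h^{(\alpha)}\|^2\le Q_J:=Q-\|\Pi_J\beta_0\|_\alpha^2-E_{\theta_0}\|\Pi_J\nu\|_\alpha^2+J^{-1}, \tag{11}
$$
and $Q_J\to Q-\mathcal R(\theta_0)$ as $J\to\infty$.

Identify $H$ with $(0,H,0)\in\mathcal H$ and put $v_H(t)=H(t,t)$. We have the exact decomposition
$$
\theta=\theta^L+T_Gh+H+(0,0,Z^Tv_HZ).
$$
Here $\theta^L$ is the parameter of $(\Pi_J\beta,\Pi_J\nu,\sigma^2)$, and it lies in a fixed finite-dimensional space.

By (3), $\|(I-\Pi_J)f\|_\infty\lesssim J^{1/2-\alpha}\|f\|_\alpha$. Applying the product inequality in (3) to the loadings of $\nu^H$ gives $\|v_H\|_\alpha\lesssim J^{-1/2}$. Consequently
$$
\|(I-\Pi_{K'})v_H\|^2\lesssim J^{-1}K'^{-2\alpha}\lesssim\zeta n^{-r}. \tag{12}
$$

Expand $h$ in the free local bases, with $M$ and $k_0$ as in Lemma 2. Let $\mathcal N$ be spanned by three sets:

- the space containing $\theta^L$;
- the images under $T_G$ of the local basis functions with $k\le k_0$;
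- the triples $(0,0,Z^TvZ)$ with $v=\Pi_{K'}v$.

Then $\dim\mathcal N\le q^2K'+O(1)$ as $n\to\infty$. Let $\mathcal T$ be spanned by $\mathcal N$ and the images under $T_G$ of the local basis functions with $k_0<k\le n$. By (11) and (12), for large $n$,
$$
\theta=\tau+H+\rho,\qquad \tau=T_G\Big(\sum_b\sum_{k_0<k\le n}h_{bk}\phi_{bk}\Big)+z,\qquad z\in\mathcal N,\qquad \|\rho\|_{\mathcal H}^2\lesssim\zeta n^{-r}. \tag{13}
$$

*Step 4: the filtered score.* For $\Delta\in\mathcal T$, let $\bar\ell(\Delta)$ be the average over subjects of
$$
\ell(\Delta)=\dot\mu^T\Sigma_0^{-1}(Y-\mu_0)+\tfrac12\operatorname{tr}\{\Sigma_0^{-1}\dot\Sigma\Sigma_0^{-1}(\bar e\bar e^T-\Sigma_0)\}.
$$
Writing $\mathcal I(\cdot,\cdot)$ for the bilinear form, we have
$$
E\ell(\Delta)=\mathcal I(\Delta,\theta-\theta_0)+O(\delta\|\bar\beta-\beta\|\,\|\Delta\|_{\mathcal H}),\qquad E\ell(\Delta)^2\le(1+C\delta)\mathcal I(\Delta).
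$$
For the second bound, condition on the design. The second moment is a quadratic form in $(\dot\mu,\dot\Sigma)$, with coefficients Lipschitz in $(\theta,\bar\beta)$. At $(\theta_0,\beta_0)$ it equals the conditional Fisher information.

Define $\hat x\in\mathcal T$ by $\mathcal I(\Delta,\hat x)=\bar\ell(\Delta)+\mathcal I(\Delta,\theta_0)$ for all $\Delta\in\mathcal T$. Let $P$ be the $\mathcal I$-orthogonal projection onto $\mathcal T$. Then
$$
\hat x=P\theta+\chi+\epsilon,\qquad \|\chi\|_{\mathcal H}\lesssim\delta\|\bar\beta-\beta\|,
$$
where $\epsilon$ is conditionally centred with covariance at most $(N\mathcal I)^{-1}$, and $N=(1-C\delta)n$.

Put $\mathcal A'=\mathcal A+\varepsilon_1\|\cdot\|_{\mathcal H}^2$. Take $\varepsilon_1\le1$ below half the least eigenvalue of the matrices $\mathsf i_t^G$. By Lemma 2, we may apply Lemma 3 with the blocks
$$
\mathsf a_b+C\varepsilon_1I,\qquad \mathsf i_b-\varepsilon_1I,\qquad s_{bk}=\lambda n^{-r}\omega_k^{2\alpha}.
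$$
By (5), the constant $c_*$ does not depend on $J$. With the resulting $B$, set
$$
\check\theta=\hat H+B(\hat x-P\hat H).
$$
By (13),
$$
\check\theta-\theta=\{B(\tau+\epsilon)-\tau\}+(BP-I)(H-\hat H+\rho)+B\chi . \tag{14}
$$
Both $B$ and $P$ are contractions for $\mathcal I$. By (5), (8), (10) and (13), the last two terms have expected squared $\mathcal A'$-norm $\lesssim(\zeta+\delta)n^{-r}$.

For the first term, (11) gives $\sum s_{bk}|h_{bk}|^2\le\lambda n^{-r}Q_J$. For each of the blocks above, $\psi$ is bounded, nonincreasing in $s$ and zero for large $s$. Since $\omega_k=M\{\pi k+O(1)\}$, comparison with an integral gives
$$
\sum_{b,k}\psi(\mathsf a_b+C\varepsilon_1I,\mathsf i_b-\varepsilon_1I;s_{bk})\le\lambda^{-1/(2\alpha)}K\,\Phi'/\pi+O(1),
$$
where
$$
\Phi'=\frac1M\sum_b\int_0^\infty\psi(\mathsf a_b+C\varepsilon_1I,\mathsf i_b-\varepsilon_1I;\omega^{2\alpha})\,d\omega .
$$
For fixed $J$, Lemma 1(ii) and bounded convergence show that $\Phi'\to\Phi_G$ as $\varepsilon_1\to0$ and $M\to\infty$.

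Lemma 3 and Minkowski's inequality, applied to (14), now give
$$
\limsup_n\sup_\theta\{n^rE\mathcal A'(\check\theta-\theta)\}^{1/2}\le\Big\{\lambda Q_J+\frac{\lambda^{-1/(2\alpha)}\Phi'/\pi+C\zeta}{1-C\delta}\Big\}^{1/2}+C(\zeta+\delta)^{1/2}.
$$
Choose $J$ large, then $\varepsilon_1$ small, $M$ large and $\delta$ small. The square of the right side is then at most $\mathcal C(\theta_0)+\varepsilon$.

*Step 5: projection.* Let $\hat\theta$ be the $\mathcal A'$-projection of $\check\theta$ onto the compact convex set $\Theta_\delta(\theta_0)$. Then $\mathcal A'(\hat\theta-\theta)\le\mathcal A'(\check\theta-\theta)$. The estimator is independent of subject 1. Once $C\delta\le\varepsilon_1$, (6) gives $\mathcal E_\theta(\tilde A_{\hat\theta})\le E\mathcal A'(\hat\theta-\theta)$. ∎

**Proof of Theorem 2.** We may assume that $Q'=Q-\mathcal R(\theta_0)$ and $\Phi=\Phi(\theta_0)$ are positive. Fix a small $\varepsilon>0$.

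*Step 1: a nearly optimal prior spectrum.* The supremum defining $\psi$ can be restricted to a countable family of matrices, each supported on finitely many coordinates. For each such matrix, the objective is continuous in $(t,\omega)$.

By monotone convergence and uniform continuity, there is therefore a step function $S(t,\omega)$ on some rectangle $[0,1]\times[\omega_-,\omega_+]$, with $\omega_->0$, such that
$$
\mathsf R=\frac1\pi\iint\operatorname{tr}\{\mathsf a_tV(S,\mathsf i_t)\},\qquad \mathsf P=\frac1\pi\iint\omega^{2\alpha}\operatorname{tr}S
$$
satisfy $\mathsf R-\mathsf P\ge\Phi/\pi-\varepsilon>0$. We may take its values to be positive definite on the coordinates belonging to $\beta$ and a finite set $G$ of leading loadings. We may also take its steps in $t$ to lie on an equispaced grid.

Apply Lemma 2 to the clamped bases, with a tolerance $\varepsilon_1$ and a partition refining this grid. Below, the constants in $O(\cdot)$ may depend on $S$, $\varepsilon$ and $\theta_0$, but not on $\varepsilon_1$.

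*Step 2: the prior.* Put
$$
K_*=\{(1-\varepsilon)Q'n/\mathsf P\}^{1/(2\alpha+1)} .
$$
Let $h=\sum h_{bk}\phi_{bk}$, where the sum is over all $b$ and those $k$ with $\omega_k/K_*\in[\omega_-,\omega_+]$. The coefficients are independent, and $h_{bk}\sim N(0,S_{bk}/n)$. Here $S_{bk}$ is the value of $S$ at frequency $\omega_k/K_*$ on interval $b$.

Denote the full prior covariance by $S_0$. Its dimension is $O(K_*)$ and its norm is $O(1/n)$. Let $\theta_h$ have mean $\beta_0+h_0$, loadings $f_l+h_l$ and error variance $\sigma_0^2$. Loadings outside $G$ are unchanged.

Riemann sums show that $E\|h\|_\alpha^2\to(1-\varepsilon)Q'$. Hence $E\mathcal R(\theta_h)\to Q-\varepsilon Q'$. As a function of the standardized coefficients, $\mathcal R(\theta_h)^{1/2}$ has Lipschitz constant $O(K_*^{-1/2})$. By Gaussian concentration, the event $\mathcal G=\{\mathcal R(\theta_h)\le Q\}$ fails with probability exponentially small in $K_*$.

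On $\mathcal G$ we have $\|h\|_\alpha\le2\sqrt Q$ and $\|h\|=O(K_*^{-\alpha})$. By (3), $\|h\|_\infty=O(K_*^{1/2-\alpha})$. Thus $\theta_h\in\Theta_\delta(\theta_0)$ on $\mathcal G$ for large $n$.

Let $Y$ be the first subject's response vector. For every $\theta\in\Theta$, the predictor $\tilde A_\theta$ lies in the $L^2$ ball of radius $C(1+|Y|)$. Projecting $\hat A$ onto this ball does not increase $\mathcal E_\theta$, so we assume that $\hat A$ lies in it.

All random quantities below then have moments that grow at most polynomially in $n$. Contributions from $\mathcal G^c$ are therefore $o(1/n)$. In particular, with $E$ now including the prior,
$$
\sup_{\theta\in\Theta_\delta(\theta_0)}\mathcal E_\theta(\hat A)\ge E\|\hat A-\tilde A_{\theta_h}\|^2-o(1/n). \tag{15}
$$

*Step 3: integration by parts.* Let $\mathsf D_h$ be the derivative of $\tilde A_{\theta_h}$ with respect to the coefficient vector of $h$. Let $\mathsf D_0$ be its value at zero, which is a function of the first subject's data only. Let $\mathcal A^\circ$ and $\mathcal I^\circ$ be block diagonal with blocks $\mathsf a_b$ and $\mathsf i_b$. Put
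$$
V=(S_0^{-1}+n\mathcal I^\circ)^{-1}.
$$
Then $\|V\|_{\rm op}=O(1/n)$ and $\operatorname{tr}V=O(K_*/n)$. By Riemann sums,
$$
\operatorname{tr}(\mathcal A^\circ V)=\frac{K_*}{n}\{\mathsf R+O(\varepsilon_1)+o(1)\}.
$$

Consider the matrices $E_{\theta_h}\mathsf D_h^*\mathsf D_0$ and $E_{\theta_h}\mathsf D_0^*\mathsf D_0$, and the information matrix $\mathcal I_h$ of one subject. As in (6), on $\mathcal G$ they differ from their values at $h=0$ by $O(\|h\|_\infty)$ in operator norm. By Lemma 2, for large $n$ the first two are within $2\varepsilon_1$ of $\mathcal A^\circ$, and the third is within $2\varepsilon_1$ of $\mathcal I^\circ$.

Let $\mathsf U$ be the gradient in $h$ of the logarithm of the joint density of $h$ and the data. Neither $\hat A$ nor $\mathsf D_0V$ depends on $h$. Integration by parts, justified by the Gaussian decay of the prior, gives
$$
E\langle\hat A-\tilde A_{\theta_h},\mathsf D_0V\mathsf U\rangle=E\operatorname{tr}(\mathsf D_h^*\mathsf D_0V)=\frac{K_*}{n}\{\mathsf R+O(\varepsilon_1)+o(1)\}. \tag{16}
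$$

Write $\mathsf U=\mathsf U_1+\mathsf U'$, where $\mathsf U_1$ is the first subject's score. Given $h$, the vector $\mathsf U'$ is independent of that subject, and
$$
E(\mathsf U'\mathsf U'^T\mid h)=S_0^{-1}hh^TS_0^{-1}+(n-1)\mathcal I_h .
$$
It follows that
$$
\begin{aligned}
E\|\mathsf D_0V\mathsf U'\|^2&\le\operatorname{tr}\{(\mathcal A^\circ+2\varepsilon_1I)V(V^{-1}+2n\varepsilon_1I)V\}+o(1/n)\\
&=\frac{K_*}{n}\{\mathsf R+O(\varepsilon_1)+o(1)\}.
\end{aligned}
$$

By (3), every function $x$ in the span of the prior satisfies $\|x\|_\infty=O(K_*^{1/2})\|x\|$. On $\mathcal G$, therefore,
$$
\|\mathsf D_0\|_{\rm op}=O(K_*^{1/2})(1+|Y|),\qquad |\mathsf U_1|=O(K_*^{1/2})(1+|Y|^2).
$$
Hence $E\|\mathsf D_0V\mathsf U_1\|^2=O(K_*^2/n^2)+o(1/n)=o(K_*/n)$.

Apply the Cauchy–Schwarz inequality to (16) and use (15). Letting $n\to\infty$ and then $\varepsilon_1\to0$, we find that the limit inferior in the theorem is at least
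$$
\{(1-\varepsilon)Q'\}^{1/(2\alpha+1)}\,\mathsf R\,\mathsf P^{-1/(2\alpha+1)} .
$$
The weighted arithmetic–geometric mean inequality gives
$$
\mathsf R=\mathsf P+(\mathsf R-\mathsf P)\ge(2\alpha+1)\,\mathsf P^{1/(2\alpha+1)}\Big(\frac{\mathsf R-\mathsf P}{2\alpha}\Big)^r .
$$
Letting $\varepsilon\to0$ yields (1). ∎

**Proof of Theorem 3.** We first show that $\mathcal C$ is upper semicontinuous. Given $\theta_0$ and $\varepsilon$, take $\delta$ from Theorem 1. If $\theta_1\in\Theta_{\delta/2}(\theta_0)$, then $\Theta_{\delta/2}(\theta_1)\subset\Theta_\delta(\theta_0)$. Theorem 2 at $\theta_1$ then gives $\mathcal C(\theta_1)\le\mathcal C(\theta_0)+\varepsilon$. Since $\Theta$ is compact, $\mathcal C$ attains its maximum.

Fix $\varepsilon>0$. By compactness, there are finitely many centres $\theta_a$, with radii $\delta_a<\varepsilon$ from Theorem 1, such that the sets $\Theta_{\delta_a/3}(\theta_a)$ cover $\Theta$. Let $\delta_*=\min_a\delta_a/3$.

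By (D2), the law of one subject's data determines $\theta$. This law also depends continuously on $\theta$. The set of pairs with $\|\theta-\theta'\|_\infty\ge\delta_*$ is compact. Hence there are finitely many bounded continuous statistics whose mean vectors separate all such pairs by a fixed positive amount.

Fit these means by minimum distance over $\Theta$, using $\lceil\sqrt n\rceil$ of the permitted subjects. By Hoeffding's inequality, the resulting $\bar\theta$ is within $\delta_*$ of $\theta$, except with probability exponentially small in $\sqrt n$, uniformly in $\theta$.

Select $a$ with $\bar\theta\in\Theta_{\delta_a/3}(\theta_a)$. Apply the estimator of Theorem 1 with centre $\theta_a$ to the remaining $n-o(n)$ permitted subjects. When $\bar\theta$ is accurate, $\theta\in\Theta_{\delta_a}(\theta_a)$. Otherwise the excess error is still bounded, because $\hat\theta\in\Theta$. For all sufficiently large $n$ and all $\theta\in\Theta$, we therefore have
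$$
n^r\mathcal E_\theta(\hat A)\le\sup_{\theta'\in\Theta_\varepsilon(\theta)}\mathcal C(\theta')+2\varepsilon .
$$

Let $\varepsilon=\varepsilon_n$ tend to zero slowly enough for this inequality to remain valid. The upper bound in (b) follows directly, and the upper bound in (a) follows from upper semicontinuity. Theorem 2 gives both lower bounds, with a maximizer of $\mathcal C$ as the centre for (b). ∎

**Proof of Theorem 4.** Condition on $\hat\theta$ and arrange the $\lfloor n/\log n\rfloor$ unused subjects in disjoint pairs. From one pair we can estimate each of
$$
\langle\beta,f\rangle,\qquad \langle\beta\otimes\beta,c\rangle,\qquad \langle\gamma,c\rangle
$$
without bias, with second moment $\lesssim\|f\|^2$ or $\lesssim\|c\|^2$, respectively.

For the first functional, use (7). For the second, use
$$
Y_1Y_1'\,X_1^TW_1(t_1)^{-1}c(t_1,t_1')W_1(t_1')^{-1}X_1',
$$
where primes mark the second subject of the pair. For the third, use (9) with $Y_1Y_2$ in place of $\bar e_1\bar e_2$. That statistic has mean $\langle\gamma,c\rangle+\langle\beta\otimes\beta,c'\rangle$ for a known kernel $c'$ with $\|c'\|\lesssim\|c\|$. Subtract the estimator of the latter term.

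The conditional MSE is
$$
E\|\hat A\|^2-2E\langle\hat A,A\rangle+E\|A\|^2 .
$$
The first term is estimated without bias, and with bounded variance, by $\|\tilde A_{\hat\theta}\|^2$ computed for an unused subject.

The predictor is affine in the subject's responses, with bounded coefficients. Hence
$$
E\langle\hat A,A\rangle=\langle\beta,f\rangle+\langle\beta\otimes\beta,c_1\rangle+\langle\gamma,c_2\rangle
$$
for bounded $f,c_1,c_2$ determined by $\hat\theta$ and the design law. This term can therefore be estimated in the same way.

For the last term we truncate, as is usual for quadratic functionals (Bickel and Ritov, 1988). Let $J_n=\lceil\sqrt n\rceil$ and $c_n(s,t)=\sum_{k\le J_n}\phi_k(s)\phi_k(t)$. Then
$$
E\|\Pi_{J_n}A\|^2=\langle\beta\otimes\beta,\,l_0l_0^Tc_n\rangle+\langle\gamma,\,d_0d_0^Tc_n\rangle,\qquad \|c_n\|^2=J_n .
$$

Let $\widehat M$ be the average over pairs of the combined estimators. Its only bias comes from truncation, and has size $E\|A-\Pi_{J_n}A\|^2\lesssim J_n^{-2\alpha}\le n^{-\alpha}$. Its conditional variance is $\lesssim J_n\log n/n$.

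Finally, the conditional MSE exceeds $g_1(\theta)$ by a bounded nonnegative variable with mean $O(n^{-r})$. Its variance over $\hat\theta$ is therefore $O(n^{-r})$. Since $r\ge2/3$, both assertions follow. ∎
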